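# The Price of Relative Error for the Maximum Bichromatic Discrepancy

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask what it costs to approximate the maximum bichromatic discrepancy of $n$ points for boxes within a given factor. In the plane we obtain the factor $1+1/\tau$ in $O(n^{2-1/(2\tau-1)}\log^3 n)$ time, for every integer $\tau\ge1$. We prove that the exponent $2-\Theta(\epsilon)$ is optimal for the factor $1+\epsilon$: unconditionally for linear programs, which can simulate our algorithm, and conditionally for combinatorial algorithms. In dimension $d\ge3$, the optimal exponent of linear programs for the factor $c$ is $1+\Theta(c^{-1/(d-2)})$, so no constant factor is possible at near-linear size.

## 1. Introduction

This paper studies how the cost of approximating the maximum bichromatic discrepancy depends on the approximation factor. Dobkin, Gunopulos and Maass [DGM] compute the discrepancy in order to evaluate colorings and sampling patterns, and they offer an additive approximation for large inputs. But a good coloring has polylogarithmic discrepancy, and the known additive methods save essentially nothing at that accuracy. These applications need a small *relative* error.

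The three parts of the introduction describe the problem, the settings for our lower bounds, and the results. Section 2 develops the planar algorithm, and section 3 gives the matching lower bounds. Section 4 treats higher dimensions. Section 5 extends the algorithms to the numerical and the one-sided discrepancy. All algorithms are deterministic and run on a real RAM.

### 1.1 Discrepancy and relative error

Let $S\subset\mathbb R^d$ be a set of $n$ points with weights $\chi:S\to\mathbb R$. For an axis-parallel box $R$ let $\Delta(R)=\sum_{p\in S\cap R}\chi(p)$. The *maximum bichromatic discrepancy* is
$$D=\max_R|\Delta(R)|.$$
Let $F(x)$ be the weight of the points $p$ with $p\le x$ in every coordinate, and let $D^*=\max|F|$ be the *star discrepancy*. The weight of a half-open box is an alternating sum of $F$ over its corners, so $D^*\le D\le2^dD^*$. An algorithm has *factor* $c$ if it finds a box with $|\Delta(R)|\ge D/c$, and *error* $E$ if it finds one with $|\Delta(R)|\ge D-E$.

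In the plane, [DGM] compute $D$ in $O(n^2\log n)$ time. Barbay et al. [BCNP] and Chan [C] obtain $O(n^d)$ for every $d\ge2$. For planar colorings, Matheny and Phillips [MP] achieve error $\epsilon n$ in $O(n+\epsilon^{-2}\log\log\epsilon^{-1})$ time. Tamaki and Tokuyama [TT] approximate the problem on dense arrays by matrix multiplication. Giannopoulos et al. [GKWW] prove hardness when $d$ is part of the input.

Factors 4 and 2 are easy to obtain in the plane in near-linear time. We know of no published algorithm with a smaller factor and an exponent below 2.

### 1.2 Linear programs and cliques

Backurs, Dikkala and Tzamos [BDT] proved that finding a maximum weight box takes $n^{d-o(1)}$ time under a hypothesis on weighted cliques. Algebraic algorithms have since refuted that hypothesis and related ones ([AV], [F]). We therefore prove our main lower bounds without any hypothesis, in the following model.

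A *linear program for $S$* is a system of homogeneous linear inequalities in the weights $\chi(p)$, a variable $t$, and any number of auxiliary variables. Its coefficients may depend arbitrarily on $S$. Its *size* is the number of inequalities, and $\mathrm{val}(\chi)$ is the least feasible $t$ for given weights. We require $\mathrm{val}(\chi)\ge D$ for all $\chi$. The program has factor $c$ if always $\mathrm{val}\le cD$, and error $\epsilon D^*$ if always $\mathrm{val}\le D+\epsilon D^*$.

This is the dual form of an approximate extended formulation [BFPS], and it contains dynamic programming (compare [MRC]). Suppose that a fixed sequence of additions and maxima is applied to linear forms. Replacing each maximum by a new variable and two inequalities expresses any upper bound on the result. The exact algorithm of [DGM] is a computation of this kind.

We also give reductions from clique detection. The *combinatorial clique hypothesis* says that, for fixed $k\ge3$ and $\delta>0$, no combinatorial algorithm detects a $k$-clique in an $N$-vertex graph in $O(N^{k-\delta})$ time. As usual, "combinatorial" is an informal term that excludes algebraic methods such as fast matrix multiplication. [BDT] use this hypothesis too, and it is implicit in their work that the planar exponent must tend to 2 as the factor tends to 1.

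### 1.3 The trade-off

The table lists exponents of $n$, for small $\epsilon$, large $c$ and fixed $d$. Each upper bound holds both for running time and for program size.

| Guarantee | Upper bound | Lower bound, linear programs | Lower bound, clique hypothesis |
|---|---|---|---|
| $d=2$, factor $1+\epsilon$ | $2-\epsilon/2+O(\epsilon^2)$ | $2-\epsilon-O(\epsilon^2)$ | $2-\epsilon-O(\epsilon^2)$ |
| $d=2$, error $\epsilon D^*$ | $2-\epsilon/4+O(\epsilon^2)$ | $2-\epsilon/4-O(\epsilon^2)$ | $2-\epsilon/4-O(\epsilon^2)$ |
| $d\ge3$, factor $c$ | $1+O(c^{-1/(d-2)})$ | $1+\Omega(c^{-1/(d-2)})$ | $1+\Omega(c^{-3/2})$ |

Thus, when the error is measured against $D^*$, the coefficient of $\epsilon$ is also sharp.

## 2. Approximating the discrepancy in the plane

### 2.1 The problem

Add points of weight zero until $n+1=2^h$, and let $I=\{0,\dots,n\}$. Sort the points by abscissa. The *row* of a point is the first position, from 1 to $n$, at which its abscissa occurs. Its *column* is defined in the same way from the ordinates. We will use the following consequence of this numbering.

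$(*)$ For an interval $T\subset I$, at most $|T|$ points have their row in $T$, apart from those in the last occupied row of $T$. The same holds for columns.

A *point matrix* is a matrix on $I\times I$ of the form
$$A(x,y)=\sum\{\chi(p):\mathrm{row}(p)\le x,\ \mathrm{column}(p)\le y\}$$
for some weights $\chi$. We also allow transposes, exchanging the row and the column of each point. Any entry can be found in $O(\log n)$ time after standard $O(n\log n)$ preprocessing.

Given four point matrices, we want to maximize
$$\Phi(z)=A_0(z_0,z_1)+A_1(z_1,z_2)+A_2(z_2,z_3)+A_3(z_3,z_0).$$
Let $\Lambda$ be the largest difference between two entries in the same column of one of these matrices. If $A$ is the point matrix of the input, the choice
$$A_0=A_2=A,\qquad A_1=A_3=-A^T$$
gives $\max\Phi=D$ and $\Lambda\le\min(D,2D^*)$.

### 2.2 Opening the cycle

The first lemma uses the dynamic one-dimensional structure of [DGM].

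*Lemma 1:* Given a point matrix $A$ and a vector $a$ over $\mathbb R\cup\{-\infty\}$, we can compute $\max_x(a(x)+A(x,y))$ for all $y$, with maximizers, in $O(n\log n)$ time.

*Proof:* Insert the points by increasing column into a balanced tree over the rows. The node for an interval $X$ stores the weight $s_X$ of the inserted points with row in $X$. It also stores $M_X$, the maximum over $x\in X$ of $a(x)$ plus the weight of those among them with row at most $x$. If the children are $X_1$ and $X_2$, then
$$s_X=s_{X_1}+s_{X_2},\qquad M_X=\max(M_{X_1},\,s_{X_1}+M_{X_2}).$$
An insertion changes $O(\log n)$ nodes, and after column $y$ the root holds the answer for $y$. □

By negating and transposing, we can also compute minima, and optimize over columns.

Let $X,Y\subset I$, $u:X\to\mathbb R$ and $v:Y\to\mathbb R$. Replace the term $A_r$ of $\Phi$ by $u(z_r)+v(z_{r+1})$, and require $z_r\in X$ and $z_{r+1}\in Y$, with indices modulo 4. Call the resulting maximum $\Psi_r(u,v)$. The pair $(u,v)$ is a *minorant* of $A_r$ if $u(x)+v(y)\le A_r(x,y)$ on $X\times Y$.

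*Lemma 2:* We can compute $\Psi_r(u,v)$ and a maximizer $z$ in $O(n\log n)$ time. If $(u,v)$ is a minorant, then $\Phi(z)\ge\Psi_r(u,v)$.

*Proof:* Start with $v$, apply Lemma 1 to $A_{r+1},A_{r+2},A_{r+3}$ in turn, add $u$, and take the maximum. The inequality follows from the definition of a minorant. □

The minorant $u=0$, $v(y)=\min_xA_0(x,y)$ already gives error $\Lambda$. To reduce the error, we show that a small family of minorants is nearly tight at every entry, except for entries that lie on short paths in a sparse network.

### 2.3 Blocks and short paths

Fix a point matrix $A$ and integers $K,\tau\ge2$.

A *slab* of level $a\le h$ is a dyadic interval $X$ of $2^a$ rows. Let $P(X)$ be the set of points with row in $X\setminus\{\min X\}$. Cut $I$ just before the column of each point of $P(X)$. The resulting intervals of columns are the *gaps* of $X$. We add a level $h+1$ with one slab, which contains all rows and whose gaps are the single columns. Every slab $X$ of level at most $h$ then has a parent $X^+$, whose gaps refine those of $X$.

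A *cell* is a product $X\times G$ of a slab and one of its gaps. By construction,
$$\text{for }x,x'\in X,\quad A(x,y)-A(x',y)\ \text{ is constant for }y\in G.\tag{1}$$
We identify the cells of level 0 with the rows, and those of level $h+1$ with the columns. The other cells are *inner*. There are $O(nh)$ cells.

For each slab $X$ of level at most $h$, group the gaps of $X^+$ from the left into runs of $K$, discarding an incomplete last run. If $Y$ is the union of a run, then $X\times Y$ is a *block*. A slab $X$ below level $h$ has at most $\lfloor(|P(X^+)|+1)/K\rfloor\le2|P(X^+)|/K$ blocks. Hence there are $O(nh/K)$ blocks in all.

The *network* of $A$ has the cells as nodes. It has an edge from $c=X\times G$ to $c'=X'\times G'$ when $X'$ is a proper ancestor of $X$, and $G'$ is among the first $K$ or the last $K$ gaps of $X'$ inside $G$. Let $x_c$ and $y_c$ be the first row and column of $c$. The edge has weight $A(x_c,y_{c'})$ if $c'$ is a column, and weight $A(x_c,y_{c'})-A(x_{c'},y_{c'})$ otherwise.

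*Lemma 3:* Every path from row $x$ to column $y$ has weight $A(x,y)$.

*Proof:* We show by induction on the length that a path from a cell $c$ to column $y$ has weight $A(x_c,y)$. For one edge this is the definition. Otherwise let $c'$ be the next cell. The weight is $A(x_c,y_{c'})-A(x_{c'},y_{c'})+A(x_{c'},y)$. Since $(x_c,y)\in c'$, this equals $A(x_c,y)$ by (1). □

For a slab $X$ let $m(X,y)=\min_{x\in X}A(x,y)$. A block $B=X\times Y$ has the minorant
$$v_B(y)=m(X,y),\qquad u_B(x)=\min_{y\in Y}\bigl(A(x,y)-v_B(y)\bigr).$$
Lemma 1 computes it in $O(n\log n)$ time. Call a slab $X'\subset X$ of level at most $h$ *clean* for $B$ if $Y$ lies in one gap of $X'$.

*Lemma 4:* If $X'$ is clean for $B$, $x\in X'$ and $y\in Y$, then
$$u_B(x)\ge A(x,y)-m(X',y).\tag{2}$$

*Proof:* For each $y'\in Y$ we have $A(x,y')-m(X,y')\ge A(x,y')-m(X',y')$. By (1), the right side does not depend on $y'$. □

The next lemma is the main step. It applies to the minima $m$ with $\eta=\Lambda/\tau$. We state it more generally for use in §2.5.

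*Lemma 5:* Let $\eta$ and $m(X,y)$ be numbers, the latter defined for slabs of level at most $h$, such that always
$$m(\{x\},y)=A(x,y),\qquad m(X^+,y)\le m(X,y),\qquad A(x,y)\le m(I,y)+\tau\eta.\tag{3}$$
Then every entry $(x,y)$ has one of the following properties.

(i) The network has a path from $x$ to $y$ with at least 2 and at most $\tau$ edges.

(ii) There are a block $X\times Y$ containing $(x,y)$, and a slab $X'\ni x$ clean for it, with $m(X,y)\ge m(X',y)-\eta$.

*Proof:* Let $X_a\times G_a$ be the cell of level $a$ that contains $(x,y)$, and let $m_a=m(X_a,y)$. Then $m_0\ge\dots\ge m_h\ge m_0-\tau\eta$. Classify the levels $a\le h$ by the least $s\ge1$ with $m_a\ge m_0-s\eta$. This partitions them into at most $\tau$ intervals $[a,b]$, each with $m_b\ge m_a-\eta$. If there is only one interval, split it in two.

Suppose that for every interval $[a,b]$, the gap $G_{b+1}$ is among the first $K$ or the last $K$ gaps of $X_{b+1}$ inside $G_a$. Then each interval gives an edge from level $a$ to level $b+1$, and these edges form the path in (i).

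Otherwise there is an interval for which $G_a$ contains $K$ gaps of $X_{b+1}$ on each side of $G_{b+1}$. The run containing $G_{b+1}$ is then complete, and its union $Y$ lies in $G_a$. The block $X_b\times Y$ and the slab $X'=X_a$ satisfy (ii). □

In case (ii), inequality (2) gives
$$u_B(x)+v_B(y)\ge A(x,y)-\eta.\tag{4}$$

### 2.4 The algorithm

If all four entries of an optimal solution have property (i), we find it as a short cycle. This division into two cases is modeled on the cycle algorithm of Alon, Yuster and Zwick [AYZ], with blocks in the role of vertices of high degree.

Join the four networks in a ring, identifying the columns of $A_r$ with the rows of $A_{r+1}$. Let $H$ consist of the inner cells and the edges between them. For each two-edge path from an inner cell through a column to an inner cell of the next network, add to $H$ a *shortcut* edge of the same weight. Among parallel shortcuts keep the heaviest.

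*Lemma 6:* Every node of $H$ has out-degree at most $18Kh$.

*Proof:* A node has at most $2Kh$ edges that are not shortcuts. The columns adjacent to it lie in two intervals of length at most $K$. Regard one of them as an interval $T$ of rows of the next matrix. It suffices to show that $T$ has at most $8K$ out-neighbors on each level from 1 to $h$.

A slab contributes at most $2K$ out-neighbors, namely its first and last $K$ gaps. Use this bound for the at most two slabs that meet $T$ without lying in it, and for the slab containing the last occupied row of $T$. The remaining slabs that meet $T$ number at most $K$. By $(*)$ they hold at most $K$ points, so they have at most $2K$ gaps altogether. □

A *tour* is a closed walk in $H$ with at most $4\tau-4$ edges, exactly four of which are shortcuts. By Lemma 3, the weight of a tour is $\Phi(z)$ for the four columns $z$ behind its shortcuts. Conversely, if all four entries of $z$ have property (i), then some tour has weight at least $\Phi(z)$.

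*Algorithm 1:*

1. Set $\sigma=1/(2\tau-1)$ and $K=\lfloor n^\sigma/(18h)\rfloor$. Construct the blocks and $H$.
2. For each block $B$ of each matrix $A_r$, find a maximizer for $\Psi_r(u_B,v_B)$.
3. List all walks in $H$ with at most $2\tau-2$ edges. For each start, end and number of shortcuts, keep the heaviest. Match them in pairs to find the heaviest tour.
4. Return the best solution found in steps 2 and 3.

*Theorem 1:* For every integer $\tau\ge1$ we can find $z$ with $\Phi(z)\ge\max\Phi-\Lambda/\tau$ in $O(n^{2-1/(2\tau-1)}\log^3n)$ time. The implied constant is absolute.

*Proof:* The case $\tau=1$ was settled in §2.2, so let $\tau\ge2$. If $K<2$, solve the problem exactly by applying Lemma 2 to each row $x$, with $X=\{x\}$, $u=0$ and $v=A_0(x,\cdot)$. This takes $O(n^2\log n)$ time, which is within the bound because $n^\sigma<36h$.

Otherwise run Algorithm 1, and apply Lemma 5 to the four entries of an optimal solution. If one has property (ii), step 2 loses at most $\Lambda/\tau$, by (4) and Lemma 2. If all have property (i), step 3 loses nothing.

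The networks have $O(nKh^2)$ edges, and there are $O(nK^2h^2)=O(n^{1+2\sigma})$ candidate shortcuts. Since $\sigma\le1/3$, step 1 is within the bound. Step 2 takes $O(nh/K)\cdot O(n\log n)=O(n^{2-\sigma}\log^3n)$ time. By Lemma 6, the number of walks in step 3 is
$$O\bigl(nh(18Kh)^{2\tau-2}\bigr)=O(n^{2-\sigma}h),$$
and they can be grouped and matched by sorting. □

*Theorem 2:* In $O(n^{2-1/(2\tau-1)}\log^3n)$ time we can approximate the planar discrepancy with factor $1+1/\tau$ and error $2D^*/\tau$.

*Proof:* For the matrices of §2.1, $\Lambda$ equals $|\Delta(R)|$ for a three-sided rectangle $R$, which Lemma 1 finds. Return the better of $R$ and the rectangle of Theorem 1. Its value $V$ satisfies $V\ge\Lambda$ and $D\le V+\Lambda/\tau$. Both claims follow, since $\Lambda\le2D^*$. □

For example, the factors $3/2$ and $4/3$ have exponents $5/3$ and $9/5$. For integer weights, the choice $\tau=\Lambda+1$ computes $D$ exactly in $O(n^{2-1/(2D+1)}\log^3n)$ time.

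### 2.5 A linear program

Algorithm 1 takes minima as well as maxima, so the conversion of §1.2 does not apply directly. Instead, we let the program guess the minima.

*Theorem 3:* Every planar $n$-point set has a linear program of size $O(n^{2-1/(2\tau-1)}\log^3n)$ with factor $1+1/\tau$ and error $2D^*/\tau$.

*Proof:* Suppose first that $K,\tau\ge2$. Introduce variables $\theta$ and $\eta$. For each of the four matrices, introduce variables $u_B(x)$, and a variable $\pi(c)$ for each inner cell. Put $\pi(c)=0$ on level 0. For a cell $c=X\times G$ and $y\in G$, define $m(X,y)$ to be the linear form $A(x_c,y)+\pi(c)$. Define $v_B$ from $m$ as before. We require (2) and (3) for each matrix, and
$$\Psi_r(u_B,v_B)\le\theta\ \text{ for all blocks},\qquad\text{all tours weigh at most }\theta,\qquad t\ge\theta+\eta.$$

By (1), it suffices to impose (2) for one column of each block, which takes $O(nh)$ inequalities per block. The first part of (3) holds by definition. The second needs one inequality for each slab $X$ and gap of $X^+$. The third, and the bounds by $\theta$, are upper bounds on quantities that Lemmas 1 and 2 and step 3 compute from linear forms by additions and maxima. So the size is as claimed.

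In any feasible solution, (3) forces $\eta\ge0$. Lemma 5 and (4) then give $\Phi(z)\le\theta+\eta\le t$ for every $z$. Conversely, the true minima have the required form by (1). Together with the minorants of §2.3, $\theta=D$ and $\eta=\Lambda/\tau$, they are feasible. Hence $D\le\mathrm{val}\le D+\Lambda/\tau$.

For $\tau=1$, use variables $v(y)$ with $\max_xA_0(x,y)\le v(y)+\eta$ and $t\ge\Psi_0(0,v)+\eta$. For $K<2$, convert the exact computation. □

## 3. Lower bounds in the plane

### 3.1 Layers

We encode a choice of $k$ values in the digits of the coordinates, following [BDT] and the prefix designs of Gorbachev and Künnemann [GK]. There are $k$ *symbols*, each taking a value in $[N]=\{0,\dots,N-1\}$. A coordinate ranges over a half-open unit interval, and its leading base-$N$ fractional digits are labeled by a word of distinct symbols. A symbol may have copies in several coordinates.

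A *layer* sees a prefix of each word. An assignment of values to the symbols it sees defines a *brick*: the half-open box of points whose visible digits all match the assignment. A layer that sees $q$ symbols has $N^q$ disjoint bricks. We mark some of them, and say that a point in a marked brick *satisfies* the layer.

Weights $\pm1$ on the corners of a half-open box make $F$ its indicator function. So if $S$ contains the corners of all bricks, we can realize any integer combination of their indicators as $F$. The set $S$ does not depend on the marking. In our constructions the weights are bounded independently of $N$, so they can also be viewed as a red and blue multiset of size $O(|S|)$.

Given a $k$-partite graph with parts $[N]$ indexed by the symbols, the *clique marking* marks the bricks whose assignments are cliques.

### 3.2 A lifting lemma

Let $\Sigma$ be a finite set, and let $\mathbb E$ denote the uniform average. A function $\nu:\Sigma^k\to\mathbb R$ is *$q$-local* if $\mathbb E\nu=1$ and its average is nonnegative on every subcube with at most $q$ fixed coordinates. For maps $g_1,\dots,g_k:[N]\to\Sigma$, write $g(x)=(g_1(x_1),\dots,g_k(x_k))$.

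The method of the next lemma is due to Chan et al. [CLRS] and Kothari, Meka and Raghavendra [KMR], and the decomposition follows Göös et al. [GLMWZ]. We give a full proof because we need the exact exponent of $N$.

*Lemma 7:* Fix a $q$-local $\nu$, a function $f:\Sigma^k\to\mathbb R$ and $\delta\in(0,1)$. For each $N$, let $S$ be a point set and let $R_x$, $x\in[N]^k$, be boxes. Suppose that for every $g$ there are weights $\chi_g$ with $\Delta(R_x)=f(g(x))$ for all $x$. Then every linear program for $S$ of size at most $N^{q+1-\delta}$ has
$$\mathrm{val}(\chi_g)\ge\mathbb E[\nu f]-o(1)$$
for some $g$, as $N\to\infty$.

*Proof:* Write the inequalities as $e_i\ge0$. They imply $t\ge\Delta(R_x)$, so Farkas' lemma gives an identity of linear forms
$$t-\Delta(R_x)=\sum_i\lambda_i(x)e_i,\qquad\lambda_i(x)\ge0.\tag{5}$$
Discard the $\lambda_i$ that vanish identically, and rescale so that $\mathbb E\lambda_i=1$. Let $\Omega$ be the set where every $\lambda_i$ is at most $N^{q+1-\delta/2}$. By Markov's inequality, its density is at least $1-N^{-\delta/2}$.

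Fix $i$ and consider the measure $N^{-k}\lambda_i1_\Omega$. Its total mass is at most 1, and a subcube with $j$ fixed coordinates has mass at most $N^{q+1-\delta/2-j}$. Put $\rho=N^{-\delta/(4q+4)}$. While the remaining mass exceeds $N^{-\delta/4}$, choose a subcube with $j$ fixed coordinates that holds at least a fraction $\rho^j$ of it, with $j$ as large as possible. Remove the mass in this subcube as a *piece*.

Here $j\le q$, since otherwise the piece would have mass greater than $N^{-\delta/4}\rho^j\ge N^{q+1-\delta/2-j}$. By maximality, within a normalized piece each free coordinate takes each value with probability at most $\rho$. There are at most $N^k$ pieces.

Now choose all values of all maps $g_l$ independently and uniformly. Let $P$ be a normalized piece, $l$ one of its free coordinates, and $\phi$ a fixed function on $\Sigma^k$. Given the other maps, $\mathbb E_P\,\phi(g(x))$ is a sum of independent terms, one for each value $b$ of $x_l$. The term for $b$ has magnitude at most $\|\phi\|_\infty P(x_l=b)$. By Hoeffding's inequality, replacing $\phi$ by its average over coordinate $l$ changes the sum by at most $\rho^{1/4}$, except with probability $\exp(-\Omega(\rho^{-1/2}))$.

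Start with $\phi=\nu$ and average over the free coordinates one at a time. The final function is nonnegative, because $\nu$ is $q$-local. Thus $\mathbb E_P\,\nu(g(x))\ge-k\rho^{1/4}$ with very high probability. There are polynomially many pieces over all $i$, so with probability $1-o(1)$,
$$\mathbb E\bigl[\lambda_i(x)1_\Omega(x)\nu(g(x))\bigr]\ge-\gamma\quad\text{for all }i,\qquad\text{where }\gamma=k\rho^{1/4}+\|\nu\|_\infty N^{-\delta/4}.$$
Also with probability $1-o(1)$, the distribution of $g(x)$ for uniform $x$ is within $o(1)$ of uniform. Fix $g$ with both properties.

Multiply (5) by $1_\Omega(x)\nu(g(x))+\gamma$ and average over $x$. Every $e_i$ receives a nonnegative coefficient. So each $t$ that is feasible for $\chi_g$ satisfies $(1+o(1))\,t\ge\mathbb E[\nu f]-o(1)$. □

### 3.3 The 2-d construction

Fix $\tau\ge1$, and take as symbols the residues modulo $k=4\tau-1$. A *window* is a set $W_j=\{j,\dots,j+2\tau-1\}$. Any two symbols lie in a common window. The layers will slide a window once around the rectangle.

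Put $s_r=r\tau$ for $0\le r\le3$, and $s_4=k$. The word $w_{r+1}$ lists $W_{s_{r+1}}$ in the following order:
$$s_r+2\tau,\ \dots,\ s_{r+1}+2\tau-1\quad\text{(increasing)},\qquad\text{then}\qquad s_r+2\tau-1,\ \dots,\ s_{r+1}\quad\text{(decreasing)}.$$
Set $w_0=w_4$. Each word $w_r$ ends with $s_r+\tau-1,\dots,s_r$.

The words $w_0,w_2$ label abscissas in $[0,1)$ and $[1,2)$ respectively, and $w_1,w_3$ label ordinates in the same intervals. Let $Q_r$ be the unit square labeled by $w_r$ and $w_{r+1}$. It has $\tau$ layers.

- For $1\le i<\tau$, layer $i$ sees $w_r$ without its last $i$ letters, and the first $i$ letters of $w_{r+1}$. Its symbols form $W_{s_r+i}$.
- Layer $\tau$ sees $w_r$ without its last $s_{r+1}-s_r$ letters, and all of $w_{r+1}$. Its symbols form $W_{s_{r+1}}$.

Use the clique marking of a $k$-partite graph. Let $f_r$ count the layers satisfied by a point of $Q_r$. Choose weights so that
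$$F=(-1)^r(4f_r-2\tau+1)\quad\text{on }Q_r,$$
and $F=0$ elsewhere. The corners of the bricks and of the four squares give $n=O(N^{2\tau})$ points, and $D^*\le2\tau+1$.

For $x\in[N]^k$, let $R_x$ be the rectangle whose four sides encode $x$ according to $w_0,\dots,w_3$. If its corners satisfy $j$ of the $4\tau$ layers, then
$$\Delta(R_x)=4j-8\tau+4.\tag{6}$$

*Lemma 8:* If the graph has a $k$-clique, then $D\ge8\tau+4$. Otherwise $D\le8\tau$.

*Proof:* The first claim follows from (6).

Suppose that a rectangle has a corner in each $Q_r$, and that these corners satisfy all layers. Extend the sequence $s_r$ by $s_{r+4}=s_r+k$. A symbol represented by the integer $v$ occurs in the words $w_{r\bmod4}$ with $v-2\tau<s_r\le v$. These values of $r$ are consecutive. For two neighboring values $r$ and $r+1$, layer $\tau$ of $Q_{r\bmod4}$ sees both copies of $v$. Hence all copies of every symbol agree. Every window is seen by a layer, so the values form a $k$-clique.

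Now assume that there is no $k$-clique. Write $|\Delta(R)|$ as an alternating sum of $F$ over four corners. Call a corner *full* if it lies in some $Q_r$, has sign $(-1)^r$ in the sum, and has $f_r=\tau$. A full corner contributes $2\tau+1$, and any other corner at most $2\tau-1$. With at most two full corners, the sum is at most $8\tau$.

Adjacent full corners have opposite signs, so they lie in different squares. If three corners are full, the fourth therefore lies in the remaining square $Q_r$ and has sign $(-1)^r$. By the previous paragraph it has $f_r\le\tau-1$. The sum is then at most $3(2\tau+1)+(2\tau-3)=8\tau$. □

*Theorem 4:* Fix $\tau\ge1$, $c<1+1/(2\tau)$ and $\epsilon<4/(2\tau+1)$. There are planar $n$-point sets for which every linear program with factor $c$, or with error $\epsilon D^*$, has size at least $n^{2-1/(2\tau)-o(1)}$.

*Proof:* Let $|\Sigma|=k-1$. Given $g$, join vertex $a$ of part $i$ to vertex $b$ of part $j\ne i$ when $g_i(a)\ne g_j(b)$. This graph has no $k$-clique, so its weights $\chi_g$ have $D\le8\tau$. By (6), $\Delta(R_x)=f(g(x))$ for a function $f$ that does not depend on $N$ or $g$.

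For a proper subset $T$ of the symbols, let $\nu_T$ be the density on $\Sigma^k$ of the uniform distribution on tuples that are injective on $T$. Put
$$\nu=\sum_T(-1)^{k-1-|T|}\nu_T.$$
Averaging over coordinate $j$ turns $\nu_T$ into $\nu_{T\setminus\{j\}}$. The terms then cancel in pairs, except the one for the complement of $\{j\}$. So $\nu$ is $(k-1)$-local. Every layer omits some symbol $j$, so its indicator has $\nu$-weighted average 1. Therefore $\mathbb E[\nu f]=8\tau+4$.

By Lemma 7, a program of size at most $N^{k-\delta}$ has $\mathrm{val}(\chi_g)\ge8\tau+4-o(1)$ for some $g$. For large $N$ this exceeds both $cD$ and $D+\epsilon D^*$. Finally, $n=O(N^{2\tau})$ and $k/(2\tau)=2-1/(2\tau)$. □

*Theorem 5:* Let $\tau,c,\epsilon$ be as in Theorem 4. An $O(n^\alpha)$ time algorithm, $\alpha\ge1$, with factor $c$ or error $\epsilon D^*$ detects $(4\tau-1)$-cliques in $O(N^{2\tau\alpha})$ time. Under the clique hypothesis, a combinatorial algorithm therefore needs $\alpha\ge2-1/(2\tau)$.

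*Proof:* Make the graph $k$-partite by taking $k$ copies of its vertices. The instance is built in $O(N^{2\tau})$ time. By Lemma 8, the algorithm returns a value above $8\tau$ exactly when there is a clique. □

For $\tau=1$, the number of points of nonzero weight is linear in the number of edges. So a near-linear algorithm of any kind with a factor below $3/2$ would detect triangles in near-linear time.

## 4. Higher dimensions

In this section $d\ge3$ and an integer $L\ge2$ are fixed.

### 4.1 The upper bound

The upper bound is a routine use of the multilevel ranges of Bentley and Maurer [BM]. We include it because it turns out to be optimal for linear programs.

*Theorem 6:* The factor $2^dL^{d-2}$ can be achieved in $O(n^{1+(d-2)/L}\log n)$ time, and by a linear program of that size.

*Proof:* Replace each of the last $d-2$ coordinates by its rank among the distinct values, starting at 0. Let $b=\lceil(n+1)^{1/L}\rceil$. Call an interval *canonical* if it has the form $[ab^{j+1},ab^{j+1}+eb^j)$ for integers $a\ge0$, $0\le j<L$ and $1\le e<b$. Every prefix of the ranks is a disjoint union of at most $L$ canonical intervals, and every rank lies in fewer than $Lb$ of them.

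For each nonempty product of $d-2$ canonical intervals, project its points to the first two coordinates. Find the quadrant of largest absolute weight by Lemma 1. These subproblems have total size at most $n(Lb)^{d-2}$.

The best value $V$ is the absolute weight of a box. Every orthant splits into at most $L^{d-2}$ of the boxes considered, so $V\le D\le2^dL^{d-2}V$. The computation applies only additions and maxima to $\pm\chi$, so it converts to a program for $t\ge2^dL^{d-2}V$. □

### 4.2 Linear programs

*Theorem 7:* Fix $c<L^{d-2}/(2^{d-1}d!)$. There are $n$-point sets in $\mathbb R^d$ for which every linear program with factor $c$ has size at least $n^{1+1/L-o(1)}$.

*Proof:* Give each coordinate of $[0,1)^d$ its own word of $L$ symbols, so that $k=dL$. For every nonnegative integer vector $a$ with $a_1+\dots+a_d=L$, take a layer that sees the first $a_i$ digits of coordinate $i$. There are $J\ge L^{d-1}/(d-1)!$ layers. They see different sets of exactly $L$ symbols, so $n=O(N^L)$.

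Let $\Sigma=\mathbb Z_M$ with $M>2^J$. Attach to layer $a$ the equation stating that its $L$ variables sum to $b_a$, and let $1_a$ be the indicator of this equation on $\Sigma^k$. For random right sides, the probability that some tuple satisfies $k+1$ equations is at most $M^k2^JM^{-k-1}<1$. Fix right sides for which no tuple does.

Given $g$, mark a brick when the $g$-images of its values satisfy the equation of its layer. Let $F$ count the satisfied layers. Then $0\le F\le dL$, so $D\le2^{d-1}dL$. Let $R_x$ be the orthant whose corner encodes $x$. Its weight is $f(g(x))$, where $f=\sum_a1_a$.

Put
$$\nu=1+\sum_a(M\,1_a-1).$$
On a subcube, the term for $a$ averages to zero unless all its $L$ variables are fixed. If at most $L$ variables are fixed, at most one such term survives, and the average of $\nu$ is $1$ or $M\,1_a$. So $\nu$ is $L$-local, and $\mathbb E[\nu1_a]=\mathbb E[M\,1_a]=1$ for every $a$.

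By Lemma 7, a program of size at most $N^{L+1-\delta}$ has $\mathrm{val}(\chi_g)\ge J-o(1)$ for some $g$. For large $N$ this exceeds $cD$. □

Theorems 6 and 7 together give the exponent $1+\Theta(c^{-1/(d-2)})$.

### 4.3 Cliques

A reduction from cliques needs a different construction, in which a small fraction of the layers already certifies a clique.

Take as symbols the $k=L^3$ triples in $[L]^3$. For $s=1,2,3$, let $\prec_s$ be the lexicographic order with the comparison reversed in position $s$. Such orders were used in [BBH] to obtain permutations with short common subsequences. The word of coordinate $s$ of $[0,1)^3$ lists all symbols in the order $\prec_s$.

There is one layer for each symbol $v$. In every coordinate it sees the symbols that precede $v$. Each $u\ne v$ precedes $v$ in at least one order, so the layer sees exactly the $k-1$ symbols other than $v$. Use the clique marking.

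*Lemma 9:* If a point satisfies more than $3L-2$ layers, the graph has a $k$-clique.

*Proof:* Let $v$ be the last satisfied layer in the ordinary lexicographic order. For every other satisfied layer $a$, record the first position $i$ where it differs from $v$, and the value $a_i<v_i$. There are at most $3(L-1)$ possible records, so two satisfied layers $a,b$ have the same one. They first differ in a position $j>i$, say with $a_j<b_j$. If $l$ is the remaining position, then
$$v\prec_ia\prec_ib,\qquad b\prec_ja\prec_jv,\qquad a\prec_lb\prec_lv.$$

A symbol $u\ne a$ precedes $a$ in some order. Since $a$ is never the last of the three, that copy of $u$ is seen by at least two of the layers $a,b,v$. The copy of $a$ in coordinate $l$ is also seen by two of them.

Choose such a copy for every symbol. Any two chosen copies are seen by a common satisfied layer, so their values are adjacent vertices. □

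*Theorem 8:* Let $L\ge4$. An $O(n^\alpha)$ time algorithm in $\mathbb R^3$, $\alpha\ge1$, with factor $L^2/12$ detects $L^3$-cliques in $O(N^{(L^3-1)\alpha})$ time. Under the clique hypothesis, a combinatorial algorithm with factor $c$ therefore needs $n^{1+\Omega(c^{-3/2})}$ time in every dimension $d\ge3$.

*Proof:* Let $F$ count the satisfied layers. The instance has $O(N^{k-1})$ points and is built in that much time. A clique satisfies all layers, so it gives $D\ge L^3$, and the algorithm returns at least $12L$. Without a clique, Lemma 9 gives $0\le F\le3L-2$, so $D\le4(3L-2)<12L$. The instance embeds in every higher dimension. □

The same bricks give this lower bound for approximating the maximum depth of $n$ boxes in $\mathbb R^3$.

## 5. Extensions

### 5.1 Numerical discrepancy

For $S\subset[0,1]^d$, the numerical discrepancy is the supremum of $\bigl||S\cap R|/n-\mathrm{vol}(R)\bigr|$ over boxes in the cube.

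*Theorem 9:* The factors of Theorems 2 and 6, multiplied by $1+O(1/\log n)$, can be achieved for the numerical discrepancy. The running times grow by a polylogarithmic factor.

*Proof:* The $M$-point Hammersley set has numerical discrepancy $O(\log^{d-1}M/M)$ [N]. Take $M=n\lceil\log^dn\rceil$. Give its points weight $-1/M$, and the points of $S$ weight $1/n$. Then $\Delta(R)$ is within $O(1/(n\log n))$ of $|S\cap R|/n-\mathrm{vol}(R)$ for every box in the cube. A degenerate box at a point of $S$ shows that the optimum is at least $1/n$. □

### 5.2 The one-sided problem

The learning application in [DGM] asks for $\Delta_{max}=\max_R\Delta(R)$, which may be much smaller than $D$.

*Theorem 10:* For $\tau>11$, a planar rectangle of weight at least $(1-11/\tau)\Delta_{max}$ can be found in $O(n^{2-1/(2\tau-1)}\log^3n)$ time.

*Proof:* Assume that $\Delta_{max}>0$. Split at the median abscissa, and recurse for the rectangles that miss the splitting line. For those that meet it, split in the same way by ordinates. This gives at most $2^{i+j}$ subproblems of size at most $n/2^{i+j}$ for each $i,j\ge0$. In each of them, the rectangle lies in a given region and contains a given center.

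Reflect the four quadrants at the center into one. The weight of a rectangle becomes a function $\Phi$ of four point matrices, whose entries are themselves weights of rectangles. Let $U$ be the largest entry over all subproblems, found by Lemma 1. Then $U\le\Delta_{max}\le4U$.

Each of the four entries of the optimum is at least $-2U$. Say that a position *precedes* another if neither its row nor its column is larger. An entry that precedes an optimal entry is obtained from it by subtracting the weights of two rectangles, so it is at least $-10U$.

Keep an entry if no entry preceding it is below $-10U$, and replace all others by $-10U$. The optimum is kept, and now $\Lambda\le11U$. A solution that uses a replaced entry has negative value. So Theorem 1, applied to the subproblem of the optimum, returns a true rectangle of the required weight.

It remains to represent the new matrices. The kept positions form a staircase region, which the sweep of Lemma 1 finds by locating the first entry below $-10U$ in each column. The weight needed at $(x,y)$ is
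$$A(x,y)-A(x-1,y)-A(x,y-1)+A(x-1,y-1).$$
It is nonzero only at old points, or where $(x-1,y-1)$ is kept and $(x,y)$ is not. The latter happens at most once on each diagonal. So the number of points grows by a constant factor, and we renumber them as in §2.1. Since the exponent is at least $5/3$, the times of the subproblems sum to the stated bound. □

## 6. Conclusions and Problems

In the plane, the factor 2 costs near-linear time, and the factor $1+\epsilon$ saves $n^{\Theta(\epsilon)}$ over quadratic time. From dimension three on, every constant factor has a polynomial price in the models we consider. Our lower bounds concern linear programs and, conditionally, combinatorial algorithms. They do not exclude faster algebraic algorithms. We leave the following questions.

1. For the factor $1+\epsilon$ in the plane, the optimal saving in the exponent is asymptotically between $\epsilon/2$ and $\epsilon$. What is the correct coefficient?
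2. The best planar factor at near-linear program size lies between $3/2$ and 2. What is it?
3. Can the clique bound $c^{-3/2}$ of Theorem 8 be raised to $c^{-1/(d-2)}$?
4. Our hard instances use points of both signs. Does the numerical discrepancy in $\mathbb R^3$ admit a constant factor in near-linear time?

## References

[AV] J. Alman and V. Vassilevska Williams, Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783 (2026).

[AYZ] N. Alon, R. Yuster and U. Zwick, Finding and counting given length cycles. *Algorithmica* 17 (1997).

[BBH] P. Beame, E. Blais and D.-T. Huynh-Ngoc, Longest common subsequences in sets of permutations. arXiv:0904.1615 (2009).

[BCNP] J. Barbay, T.M. Chan, G. Navarro and P. Pérez-Lantero, Maximum-weight planar boxes in $O(n^2)$ time (and better). *Inform. Process. Lett.* 114 (2014).

[BDT] A. Backurs, N. Dikkala and C. Tzamos, Tight hardness results for maximum weight rectangles. *Proc. ICALP* (2016), arXiv:1602.05837.

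[BFPS] G. Braun, S. Fiorini, S. Pokutta and D. Steurer, Approximation limits of linear programs (beyond hierarchies). *Math. Oper. Res.* 40 (2015).

[BM] J.L. Bentley and H.A. Maurer, Efficient worst-case data structures for range searching. *Acta Informatica* 13 (1980).

[C] T.M. Chan, Klee's measure problem made easy. *Proc. FOCS* (2013).

[CLRS] S.O. Chan, J.R. Lee, P. Raghavendra and D. Steurer, Approximate constraint satisfaction requires large LP relaxations. *J. ACM* 63 (2016).

[DGM] D.P. Dobkin, D. Gunopulos and W. Maass, Computing the maximum bichromatic discrepancy, with applications to computer graphics and machine learning. *J. Comput. System Sci.* 52 (1996).

[F] N. Fischer, The hyperclique hypothesis is false. arXiv:2611.03880 (2026).

[GK] E. Gorbachev and M. Künnemann, Combinatorial designs meet hypercliques: higher lower bounds for Klee's measure problem and related problems in dimensions $d\ge4$. *Proc. SoCG* (2023), arXiv:2303.08612.

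[GKWW] P. Giannopoulos, C. Knauer, M. Wahlström and D. Werner, Hardness of discrepancy computation and $\epsilon$-net verification in high dimension. *J. Complexity* 28 (2012).

[GLMWZ] M. Göös, S. Lovett, R. Meka, T. Watson and D. Zuckerman, Rectangles are nonnegative juntas. *SIAM J. Comput.* 45 (2016).

[KMR] P.K. Kothari, R. Meka and P. Raghavendra, Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs. *Proc. STOC* (2017).

[MP] M. Matheny and J.M. Phillips, Computing approximate statistical discrepancy. *Proc. ISAAC* (2018), arXiv:1804.11287.

[MRC] R.K. Martin, R.L. Rardin and B.A. Campbell, Polyhedral characterization of discrete dynamic programming. *Oper. Res.* 38 (1990).

[N] H. Niederreiter, *Random Number Generation and Quasi-Monte Carlo Methods.* SIAM (1992).

[TT] H. Tamaki and T. Tokuyama, Algorithms for the maximum subarray problem based on matrix multiplication. *Proc. SODA* (1998).
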